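\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Res}{\mathcal R}
\newcommand{\Net}{\mathcal N}
\allowdisplaybreaks

\title{The Random Fractional Matching Problem:\\ an Exact Formula for Exponential Weights\\ and the Absence of the $n^{-3/2}$ Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear relaxation of the minimum matching problem on the complete graph with $n$ vertices and independent random weights. For exponential weights we determine the average optimal cost exactly for every $n\ge2$, both without loops and with loops of any rate. Previously a formula was known for one particular rate. Our formula has an asymptotic expansion to all orders in integer powers of $1/n$, with coefficients that depend on the parity of $n$. Without loops it begins
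\[
\frac{\pi^2}{12}+\frac{\pi^2}{12n}+\frac{\ln2+\zeta(3)/8-2(-1)^n}{n^2}+\cdots .
\]
We then consider any weight density of the form $1-\mu w+O(w^2)$ near zero with finite mean, the loops being either forbidden or distributed like the edges. We prove the replica prediction of Lucibello, Malatesta, Parisi and Sicuro for the $1/n$ correction, with a remainder of order $n^{-2}$ up to logarithms. In particular there is no $n^{-3/2}$ term, as their simulations suggested.
\end{abstract}

\section{Introduction}

The statistical physics of disordered systems predicts both the limiting cost of many random optimization problems and the way in which this limit is approached. The finite-size corrections are the more delicate part of the prediction. They can distinguish problems that have the same limit, such as an integer program and its linear relaxation.

Matching is the basic example. In the random matching problem (RMP), the edges of the complete graph on an even number $n$ of vertices receive independent weights, and one looks for the cheapest perfect matching. If the weight density equals $1$ at the origin, the average optimal cost tends to $\zeta(2)/2=\pi^2/12$ \cite{MP85,Aldous,W08}. The replica method gives the $1/n$ correction as an infinite series \cite{MP87,PR}. The next term is predicted to be anomalous, of order $n^{-3/2}$ \cite{LPS}, and has been attributed to long odd cycles \cite{LPS,PPS}.

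The bipartite version is better understood. With exponential weights its average cost is exactly $\sum_{i\le n}i^{-2}$, as conjectured by Parisi \cite{Parisi} and proved in Refs.~\cite{LW,NPS}. Recent work gives its moment generating function \cite{W26} and, for uniform weights, a central limit theorem \cite{Mordant}.

This paper concerns the random fractional matching problem (RFMP). Let $\V$ be a set of $n\ge2$ vertices. Each edge $e$ of the complete graph on $\V$ has a weight $w_e\ge0$, and each vertex $v$ has a loop of weight $w_v\in[0,\infty]$. All weights are independent. Given occupations $m_e,m_v\ge0$, the \emph{load} of $v$ is $m_v+\sum_{e\ni v}m_e$. For $1\le k\le n$ let
\begin{equation}\label{def}
L_{k,n}=\min\Big\{\sum_e m_ew_e+\sum_v m_vw_v:\ \text{all loads are at most $1$ and their sum is $k$}\Big\},
\end{equation}
with $0\cdot\infty=0$. The optimal cost of the RFMP is $L_n=L_{n,n}$. The usual relaxation of the RMP has no loops, which corresponds to $w_v=\infty$.

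When the edges and the loops are all exponential with rate $1$, W\"astlund \cite{W10} proved that
\begin{equation}\label{wast}
\E L_n=A_n:=\sum_{i=1}^n\frac{(-1)^{i-1}}{i^2}.
\end{equation}
Lucibello, Malatesta, Parisi and Sicuro \cite{LMPS} considered edge weights with density $\varrho(w)=1-\mu w+o(w)$. Their loops are either forbidden ($\gamma=0$) or distributed like the edges ($\gamma=1$). From a replica calculation, in which one term is fixed by comparison with Eq.~\eqref{wast}, they predicted that\footnote{In Ref.~\cite{LMPS}, $n=2N$ and $\varepsilon=2\gamma-1$. The loop occupation used there is half of ours.}
\begin{equation}\label{pred}
\E L_n=\frac{\zeta(2)}2+\frac1n\Big[(\mu-1)\zeta(3)+\frac{1-\gamma}2\zeta(2)\Big]+R_n,
\end{equation}
with $R_n=o(1/n)$. Their simulations also indicated that $R_n$ contains no $n^{-3/2}$ term, in contrast with the RMP. To our knowledge, both statements had been proved only in the case covered by Eq.~\eqref{wast}, and no exact formula was known for the problem without loops.

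We give such a formula and prove both statements. Write $H_r=\sum_{i=1}^r1/i$, with $H_0=0$.

\begin{theorem}\label{t:exact}
Let the edge weights be exponential with rate $1$ and the loop weights exponential with rate $\gamma\ge0$, where $\gamma=0$ means that there are no loops. Put $s=\gamma-1$ and $E_{k,n}=\E L_{k,n}$. For $n\ge2$ and $1\le k\le n$,
\begin{equation}\label{exact}
E_{k,n}=\sum_{\substack{b,j\ge0\\2b+j<k}}\big(H_{n-b}-H_{n-k+b+j}\big)\binom nb\frac{s^j}{j!}\int_0^\infty t^j(1-\e^{-t})^b\,\e^{-(n-b+s)t}\dd t .
\end{equation}
With the convention $E_{k,n}=0$ for $k\le0$, these numbers are also determined by
\begin{equation}\label{rec}
(n+s)E_{k,n}=nE_{k-2,n-1}+sE_{k-1,n}+H_n-H_{n-k}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:exp}
In the setting of Theorem~\ref{t:exact}, fix $\gamma\ge0$. Along even $n$, and along odd $n$, $\E L_n$ has an asymptotic expansion to all orders in integer powers of $1/n$. Its first terms are
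\begin{equation}\label{second}
\E L_n=\frac{\zeta(2)}2-\frac{s\,\zeta(2)}{2n}+\frac1{n^2}\Big[\frac{s(s+1)}2\zeta(2)+\frac{s^2}8\zeta(3)-s\ln2-\frac{(-1)^n}{2\cdot4^{s}}\Big]+O(n^{-3}).
\end{equation}
\end{theorem}

\begin{theorem}\label{t:gen}
Fix $\mu\in\mathbb R$ and $\gamma\ge0$. Let the edge weights have a common law with finite mean and, near $0$, a density $\varrho(w)=1-\mu w+O(w^2)$. Let the loop weights have a common law on $[0,\infty]$ with $\PP(w_v\le w)=\gamma w+O(w^2)$ as $w\to0$. Then Eq.~\eqref{pred} holds with
\[
R_n=O\big(n^{-2}\ln^{28}n\big).
\]
If the assumption on the density is weakened to $\varrho(w)=1-\mu w+o(w)$, then $R_n=o(1/n)$.
\end{theorem}

Theorem~\ref{t:gen} includes uniform weights, with and without loops. We have not tried to reduce the power of the logarithm.

Our starting point is the method of W\"astlund \cite{W08,W10}, which builds on the nesting property and the urn model of Buck, Chan and Robbins \cite{BCR}. From these works we take the Poisson model with multiple edges and loops, the idea that vertices enter the optimum in the order of an urn process, and the use of an extra vertex to measure cost differences. An extra vertex of unlimited capacity appears in Ref.~\cite{W26}.

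We add two ingredients, one for each parameter in Eq.~\eqref{pred}. The first is a family of links with a single end, of intensity $s\ge0$. They preserve the urn structure, and when the answer is continued to $s=-1$ they cancel exactly the loops that the method requires. The second is a reservoir of extra vertices whose total mass is finite and is treated as a variable. The derivative of the cost with respect to this mass is the quantity that controls the dependence on $\mu$.

\section{Exact calculation}

We solve a family of models with two parameters, $a\ge0$ and $s=\gamma-1\ge-1$. Let $\Lambda(w)=(\e^{aw}-1)/a$, with $\Lambda(w)=w$ if $a=0$. Then
\begin{equation}\label{Lam}
\Lambda'=1+a\Lambda,\qquad \tfrac12\Lambda(2w)=\Lambda(w)+\tfrac a2\Lambda(w)^2 .
\end{equation}
The laws of the weights are
\begin{equation}\label{family}
\PP(w_e>w)=\e^{-\Lambda(w)},\qquad
\PP(w_v>w)=\e^{-\frac12\Lambda(2w)-s\Lambda(w)}=\e^{-\gamma\Lambda(w)-\frac a2\Lambda(w)^2}.
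\end{equation}
This model satisfies the hypotheses of Theorem~\ref{t:gen} with $\mu=1-a$. For $a=0$ it is the model of Theorem~\ref{t:exact}.

To state the solution, consider $x$ independent clocks that each ring once, at rate $1$, together with a Poisson clock that rings repeatedly, at rate $h\ge0$. For $1\le r\le x$ let $U(r,x,h)$ be the mean time of the $r$th ring, and put $U=0$ for $r\le0$. Conditioning on the first ring gives
\begin{equation}\label{U}
(x+h)U(r,x,h)=1+xU(r-1,x-1,h)+hU(r-1,x,h).
\end{equation}
Clearly $U(r,x,h)\le U(r,x,0)=H_x-H_{x-r}$. Throughout we write $q=1-\e^{-t}$, and we define $P^n_b$ and $\kappa_j$ by
\begin{equation}\label{Pk}
P^n_b(t)=\binom nbq^b(1-q)^{n-b},\qquad
\sum_{j\ge0}\kappa_j(t)z^j=\exp\Big[st(z-1)+\frac{at^2}2(z^2-1)\Big].
\end{equation}

\begin{proposition}\label{p:main}
For the weights \eqref{family}, with $a\ge0$, $s\ge-1$, $n\ge2$ and $1\le k\le n$,
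\begin{equation}\label{main}
\E L_{k,n}=\sum_{\substack{b,j\ge0\\2b+j<k}}\int_0^\infty P^n_b(t)\,\kappa_j(t)\,U(k-2b-j,\,n-b,\,at)\dd t .
\end{equation}
\end{proposition}

The proof occupies the next three subsections. We assume $s\ge0$ until its last step.

\subsection{Growth of the optimal configuration}

A \emph{network} consists of vertices and countably many \emph{links}. A link has one or two \emph{ends}, each placed at a vertex, and its two ends may be at the same vertex. The weights of the links are positive and linearly independent over $\mathbb Q$, and only finitely many lie below any given bound.

A \emph{configuration} is a finitely supported vector of occupations $m_e\ge0$ in which every vertex has load at most $1$. Here the load of a vertex is the sum of $m_e$ over all ends placed at it. The \emph{size} $|m|$ is the sum of the loads. For $\theta\ge0$ we minimize $w\cdot m-\theta|m|$. A minimizer uses only links with $w_e\le2\theta$, so for bounded $\theta$ this is a linear program on a rational polytope.

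\begin{lemma}\label{l:path}
As $\theta$ increases, the minimizer runs through extreme points $m^0=0,m^1,m^2,\dots$ of increasing size. At each transition the set of minimizers is the segment $[m^i,m^{i+1}]$. The occupations of $m^i$ belong to $\{0,\frac12,1\}$ and its loads to $\{0,1\}$. If $S_i$ is the set of vertices with load $1$ in $m^i$, then $S_{i+1}$ is obtained by adding one or two vertices to $S_i$.
\end{lemma}

\begin{proof}
Suppose that an optimal face had a nonzero rational direction $d$ along which the size is constant. Then $w\cdot d=0$, contrary to the independence of the weights. Hence every optimal face is either a point or a segment along which the size varies. This proves the first two assertions.

Regard the slack of each load constraint as one more link with a single end, so that all constraints become equalities. At an extreme point, the columns of the constraint matrix that belong to the support are linearly independent. A connected component of the support with $r$ vertices therefore has at most $r$ links. If one of its vertices carries only one end, the corresponding link has occupation $1$ and is the whole component. Otherwise, counting ends shows that the component is a cycle, possibly of length one. By independence the cycle is odd, and its occupations are $\frac12$. In particular, every slack is $0$ or $1$.

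Now let $d=m^{i+1}-m^i$, slacks included. Let $F$ be its support and $r$ the number of vertices met by $F$. The midpoint of the segment is positive on $F$, and the segment is a face. Hence every vector in the kernel of the constraint matrix that is supported on $F$ is a multiple of $d$. It follows that $F$ is connected and has at most $r+1$ links. At least $r-1$ of them join distinct vertices, so at most two are slacks. Thus at most two loads change, each by $\pm1$. Since the size increases, none of them decreases.
\end{proof}

Let $C_k$ be the least cost of a configuration of size at least $k$, so that $C_k=0$ for $k\le0$. For a feasible integer $k\ge1$, the point of size $k$ on the polygonal path $m^0,m^1,\dots$ minimizes $w\cdot m-\theta|m|$ for some $\theta>0$. It is therefore the unique configuration attaining $C_k$. It is either some $m^i$, or the midpoint of a step that adds two vertices. In particular, its nonzero occupations are at least $\frac14$.

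\subsection{The reservoir}

Let $\X$ be the disjoint union of $\V$ and an interval $\Res=(0,h]$, the \emph{reservoir}. Let $\nu$ be counting measure on $\V$ plus Lebesgue measure on $\Res$. We build a random network with vertex set $\X$ from two independent Poisson processes:
\begin{itemize}
\item links with two ends, with intensity $\frac12\,\nu(\mathrm dx)\,\nu(\mathrm dx')\dd\Lambda(w)$;
\item links with one end, with intensity $s\,\nu(\mathrm dx)\dd\Lambda(w)$.
\end{itemize}
Almost surely the weights are rationally independent, and no point of $\Res$ carries more than one end.

For $k\le n$ put $c(k,n,h)=\E C_k$. When $h=0$, only the cheapest link between two given vertices matters. A link of weight $w$ with both ends at $v$ acts as a loop of weight $w/2$, and a link with a single end acts as a loop of its own weight. The cheapest edges and loops thus have the laws \eqref{family}, and
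\[
c(k,n,h)\le c(k,n,0)=\E L_{k,n}<\infty .
\]

\begin{lemma}\label{l:urn}
Let $h>0$ and $1\le k\le n$. Let $J$ be the total load on $\Res$ in the configuration attaining $C_k$. Then $\E J=h\,U(k,n,h)$.
\end{lemma}

\begin{proof}
For a finite set $S\subset\X$, let $\nu_S$ be the normalized restriction of $\nu$ to $\X\setminus S$. For $|S|\le k$ define
\[
\Psi(S)=|S\cap\Res|+h\,U\big(k-|S|,\,|\V\setminus S|,\,h\big).
\]
Equation \eqref{U} says that
\begin{equation}\label{harm}
\int\Psi(S\cup\{\xi\})\,\nu_S(\mathrm d\xi)=\Psi(S)\qquad\text{if }|S|<k.
\end{equation}
For each $i$ with $|S_i|<k$, put $Z_i=\Psi(S_{i+1})-\Psi(S_i)$ if $|S_{i+1}|\le k$, and $Z_i=J-\Psi(S_i)$ otherwise. There are at most $k$ such terms, they are bounded, and their sum is $J-\Psi(\emptyset)$. We must show that this sum has mean zero.

Given a network $\Net$ and a finite set $S$, let $\Net_S$ be the network obtained by moving every end outside $S$ to a new vertex of its own. Consider a configuration whose loads vanish outside $S$. All constraints outside $S$ are slack there, so the polytopes of $\Net$ and $\Net_S$ coincide in a neighbourhood of it. Extremality and optimality are local properties. Hence $S$ occurs in the sequence $(S_i)$ of $\Net$ if and only if it occurs in that of $\Net_S$, and the next step then starts in the same direction in both networks.

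By Lemma~\ref{l:path}, this step loads one or two new vertices of $\Net_S$. In other words, it selects one or two ends outside $S$. Let $\xi_1$, or $\xi_1$ and $\xi_2$, be their positions in $\Net$. These are the vertices of $\Net$ whose loads increase along the step. The successor of $S$ in $\Net$ is therefore $S\cup\{\xi_1\}$ or $S\cup\{\xi_1,\xi_2\}$, where $\xi_1=\xi_2$ is allowed.

A set $S_i$ is specified by $S_i\cap\V$ and by the finite set $T$ of links that have an end in $S_i\cap\Res$. These links have occupation $1$, so all their ends lie in $S_i$. Write $\sum_iZ_i$ as a sum over the possible choices of $S\cap\V$ and $T$. By the multivariate Mecke formula \cite[Theorem 4.4]{LP}, its mean is an integral over these choices, in which $T$ is a fixed set of links added to an independent copy of the Poisson network. The set $S$ is then deterministic. Since the intensities are product measures, conditionally on $\Net_S$ the positions of the ends outside $S$ are independent with law $\nu_S$. The network $\Net_S$ determines whether $S$ occurs and which ends are selected. It remains to check that the increment has mean zero when the $\xi$'s are independent with law $\nu_S$.

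If one end is selected, this is Eq.~\eqref{harm}. Suppose that two are selected and $|S|\le k-2$. Given $\xi_1$, either $\xi_2=\xi_1$ and nothing more is added, or $\xi_2$ has law $\nu_{S\cup\{\xi_1\}}$. Two applications of Eq.~\eqref{harm} give the claim. Finally, suppose that two are selected and $|S|=k-1$. Size $k$ is reached at the midpoint of the step if $\xi_1\ne\xi_2$, and at its endpoint if $\xi_1=\xi_2$. In both cases
\[
J=\tfrac12\Psi(S\cup\{\xi_1\})+\tfrac12\Psi(S\cup\{\xi_2\}),
\]
and Eq.~\eqref{harm} applies again.
\end{proof}

\subsection{The equation for the average cost}

We now compute $\E J$ in a second way. Add to the random network one link of weight $w$, of one of three types:
\begin{enumerate}
\item with one end at a given $v\in\V$ and one at an unused point of $\Res$;
\item with two ends at distinct unused points of $\Res$;
\item with a single end, at an unused point of $\Res$.
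\end{enumerate}
Let $g_1(w),g_2(w),g_3(w)$ be its mean occupation in the optimum of size $k$, and put $g=ng_1+hg_2+sg_3$. In the Poisson network these types have total intensities $nh\dd\Lambda$, $\frac12h^2\dd\Lambda$ and $sh\dd\Lambda$, and the second type counts twice in $J$. The Mecke formula and Lemma~\ref{l:urn} give
\begin{equation}\label{g1}
U(k,n,h)=\int_0^\infty g(w)\Lambda'(w)\dd w .
\end{equation}

The optimal cost is a concave function of the weight $w$ of the added link. Its derivative is the occupation of that link, which vanishes for large $w$. The mean saving due to the link is therefore $\int_w^\infty g_i$.

At $w=0$ the saving can be identified. A free link of type 2 or 3 lowers the required size by $2$ or by $1$. With a free link of type 1, the optimal cost equals $C_{k-2}$ for the network with $v$ deleted. Indeed, this value is attained by giving the free link occupation $1$. Conversely, deleting all links at $v$ from any configuration lowers its size by at most $2$. Writing $c=c(k,n,h)$, we obtain
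\begin{equation}\label{g2}
\int_0^\infty g\dd w=n\big[c-c(k-2,n-1,h)\big]+h\big[c-c(k-2,n,h)\big]+s\big[c-c(k-1,n,h)\big].
\end{equation}

Next, couple all values of $h$ by restricting a single network with reservoir $(0,\infty)$. As $h$ grows, links of the three types appear at rates $n\dd\Lambda$, $h\dd\Lambda$ and $s\dd\Lambda$. Only links of weight at most $4C_k|_{h=0}$ can ever be used. Hence $C_k$ is a step function of $h$, with finitely many jumps on each bounded interval, and each jump is the saving due to the link that has just appeared. By the Mecke formula, $c$ is absolutely continuous in $h\ge0$, and for almost every $h$
\begin{equation}\label{g3}
-\partial_hc=\int_0^\infty\Big(\int_w^\infty g\Big)\dd\Lambda(w)=\int_0^\infty g(w)\Lambda(w)\dd w .
\end{equation}
Because $\Lambda'=1+a\Lambda$, Eqs.~\eqref{g1}--\eqref{g3} combine into the closed equation
\begin{multline}\label{pde}
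U(k,n,h)=n\big[c-c(k-2,n-1,h)\big]+h\big[c-c(k-2,n,h)\big]\\
+s\big[c-c(k-1,n,h)\big]-a\,\partial_hc .
\end{multline}

\begin{proof}[Proof of Proposition~\ref{p:main} and Theorem~\ref{t:exact}]
Fix $h_0>0$ and put $h_t=h_0+at$. Let $(K_t,X_t)$ be the Markov process started at $(k,n)$ with jumps $(-2,-1)$ at rate $X_t$, $(-2,0)$ at rate $h_t$, and $(-1,0)$ at rate $s$. It preserves the inequality $K_t\le X_t$, and only finitely many of its states have $K_t\ge1$. By Eq.~\eqref{pde},
\[
\frac{\mathrm d}{\mathrm dt}\E\,c(K_t,X_t,h_t)=-\E\,U(K_t,X_t,h_t)
\]
for almost every $t$. The functions $c$ and $U$ are bounded on these states, and $\PP(K_t\ge1)\le n\e^{-t}$. Integration gives
\[
c(k,n,h_0)=\int_0^\infty\E\,U(K_t,X_t,h_t)\dd t ,
\]
and we may let $h_0\to0$ by dominated convergence. In the limit, the number $b$ of jumps of the first kind has law $P^n_b(t)$. Independently, the total decrease $j$ of $K_t$ due to the other jumps has law $\kappa_j(t)$. This proves Eq.~\eqref{main} for $s\ge0$.

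We now continue in $s$. Under the laws \eqref{family}, the variables $u_v=\Lambda(w_v)$ have joint density
\[
\prod_v(\gamma+au_v)\,\e^{-\gamma u_v-au_v^2/2}.
\]
For $n\ge2$ there is a feasible configuration without loops, so $L_{k,n}\le\sum_ew_e$. Hence $\E L_{k,n}$ extends analytically to $\operatorname{Re}\gamma>0$. It is also continuous as $\gamma\downarrow0$. To see this, couple the loop weights monotonically, note that $L_{k,n}$ is a minimum of finitely many linear functions of the weights, and use dominated convergence.

On the right of Eq.~\eqref{main}, the sum is finite, $U$ is bounded, and $\kappa_j$ is $\e^{-st-at^2/2}$ times a polynomial in $s$ and $t$. Since $2b<n$, we have $n-b\ge2$, so this side is analytic for $\operatorname{Re}s>-2$. The two sides therefore agree for all $s\ge-1$.

For $a=0$, Eq.~\eqref{main} is Eq.~\eqref{exact}. Letting $h\to0$ in Eq.~\eqref{pde} gives Eq.~\eqref{rec} for $s\ge0$, and the same continuation extends it to $s\ge-1$.
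\end{proof}

\subsection{Finite-size corrections}\label{s:fs}

We first expand Eq.~\eqref{main} at $k=n$, for fixed $a\ge0$ and $s\ge-1$. Put $\beta=\lfloor n/2\rfloor$ and $f(b,j)=(H_{n-b}-H_{b+j})_+$. Only $b\le\beta$ contributes, and for such $b$
\begin{equation}\label{split}
f(b,j)=f(b,0)-(H_{b+j}-H_b)+(H_{b+j}-H_{n-b})_+ .
\end{equation}
We shall use the elementary identities
\begin{equation}\label{binom}
\int_0^\infty P^n_b\dd t=\frac1{n-b},\qquad
\frac{P^n_b}{(b+1)\cdots(b+i)}=\frac{P^{n+i}_{b+i}}{q^i\,(n+1)\cdots(n+i)} .
\end{equation}
The case $a=s=0$ of Eq.~\eqref{main}, compared with Eq.~\eqref{wast}, shows that $\sum_{b\le\beta}f(b,0)/(n-b)=A_n$.

From Eq.~\eqref{Pk}, $\sum_j\kappa_j=1$ and $\sum_jj\kappa_j=st+at^2$. For $s<0$ the $\kappa_j$ may be negative. In all cases, however, $|\kappa_j|$ is at most $\e^{2t}$ times the probability obtained on replacing $s$ by $|s|$. Since $\sum_{b\le\beta}P^n_b\le2^n\e^{-nt/2}$, the range $t>2$ contributes an exponentially small amount to every integral below, and we drop or restore it freely. For $t\le2$,
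\begin{equation}\label{mom}
\begin{gathered}
|\kappa_j|=O(2^{-j}),\qquad \sum_jj|\kappa_j|=O(t),\qquad\sum_jj(j-1)|\kappa_j|=O(t^2),\\
\sum_b\frac{t^2P^n_b}{(b+1)^2}\le\frac{2t^2}{n^2q^2}=O(n^{-2}).
\end{gathered}
\end{equation}

We also need the dependence of $U$ on $h$. Let $y=x-r$ and $\Delta=U(r,x,h)-U(r-1,x,h)$. If $I$ of the first $r-1$ rings come from the Poisson clock, then $\Delta=\E\,(y+1+I+h)^{-1}$, and $\E I=hU(r-1,x,h)\le hH_x$. Hence
\[
0\le\frac1{y+1}-\Delta\le\frac{h(1+H_x)}{(y+1)^2}.
\]
Equation \eqref{U} can be written as $U(r,x,h)-U(r-1,x-1,h)=(1-h\Delta)/x$. Summing at fixed $y$ gives
\begin{equation}\label{Uexp}
U(r,x,h)=(H_x-H_y)\Big(1-\frac h{y+1}\Big)+O\Big(\frac{h^2H_x^2}{(y+1)^2}\Big).
\end{equation}

Insert Eq.~\eqref{Uexp} into Eq.~\eqref{main}, with $x=n-b$, $y=b+j$ and $h=at$. Then use Eq.~\eqref{split} and the estimates
\[
H_{b+j}-H_b=\frac j{b+1}+O\Big(\frac{j(j-1)}{(b+1)^2}\Big),\qquad
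\frac{f(b,j)}{b+j+1}=\frac{f(b,0)}{b+1}+O\Big(\frac{jH_n}{(b+1)^2}\Big).
\]
By Eq.~\eqref{mom}, all these error terms together contribute $O(n^{-2}\ln^2n)$. The last term of Eq.~\eqref{split} is at most $2j/n$, and it is nonzero for at most $j$ values of $b\le\beta$. By Eqs.~\eqref{binom} and \eqref{mom}, it contributes $O(n^{-2})$. We are left with
\begin{equation}\label{first}
\E L_n=A_n-\sum_{b\le\beta}\int_0^\infty\frac{P^n_b}{b+1}\;t\,\big[s+at+af(b,0)\big]\dd t+O(n^{-2}\ln^2n).
\end{equation}

By Eq.~\eqref{binom}, the $b$th integral is $[(n+1)(n+2)]^{-1}$ times the average of
\[
\frac{t\,[s+at+af(b,0)]}{q(1-q)}
\]
when $q$ has the law $\mathrm{Beta}(b+2,n-b+1)$. This function of $q$ is smooth on $[0,1)$, and the law has mean $q_b=(b+2)/(n+3)$ and variance $O(1/n)$. The average thus equals the value at $q_b$ up to $O(n^{-1}\ln n)$. Moreover,
\[
f(b,0)=\ln\frac{1-q_b}{q_b}+O\Big(\frac1{b+1}\Big),\qquad t+\ln\frac{1-q}q=-\ln q .
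\]
The sum in Eq.~\eqref{first} is therefore a Riemann sum. Up to $O(n^{-2}\ln n)$ it equals
\[
\frac1n\int_0^{1/2}\frac{-\ln(1-q)}{q(1-q)}\,(s-a\ln q)\dd q=\frac1n\Big[\frac{s\,\zeta(2)}2+a\,\zeta(3)\Big].
\]
Here we used $\mathrm{Li}_2(\frac12)+\frac12\ln^22=\frac12\zeta(2)$ and $\int_0^1q^{-1}\ln q\,\ln(1-q)\dd q=\zeta(3)$. Since $A_n=\zeta(2)/2+O(n^{-2})$, the model \eqref{family} satisfies
\begin{equation}\label{solv}
\E L_n=\frac{\zeta(2)}2-\frac1n\Big[\frac{s\,\zeta(2)}2+a\,\zeta(3)\Big]+O(n^{-2}\ln^2n).
\end{equation}
This is Eq.~\eqref{pred} with $\mu=1-a$ and $\gamma=1+s$.

To pass to other laws, put $\delta=n^{-1}\ln^4n$. Let $\tilde L_n$ be the optimal cost when every weight $w$, of an edge or a loop, is replaced by $w\wedge\delta$. The following lemma is proved in Appendix~\ref{a:trunc}.

\begin{lemma}\label{l:trunc}
If the edge weights have a common law with finite mean and $\PP(w_e\le w)\sim w$ as $w\to0$, then $0\le\E L_n-\E\tilde L_n=O(n^{-2})$, whatever the law of the loops.
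\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
Take two models that satisfy the stronger hypothesis with the same $\mu$ and $\gamma$, and couple corresponding weights through their quantiles. Near $0$, the distribution functions of the edges differ by $O(w^3)$ and have slope at least $\frac12$. Hence $|w_e\wedge\delta-w'_e\wedge\delta|=O(\delta^3)$, uniformly. The distribution functions of the loops differ by $O(w^2)$, and integrating this difference over $[0,\delta]$ gives $\E|w_v\wedge\delta-w'_v\wedge\delta|=O(\delta^3)$. Every feasible configuration has $\sum_em_e\le n/2$ and $m_v\le1$. The two values of $\E\tilde L_n$ therefore differ by $O(n\delta^3)=O(n^{-2}\ln^{12}n)$. Together with Lemma~\ref{l:trunc} and Eq.~\eqref{solv}, this proves the theorem for $\mu\le1$.

For $\mu>1$ we extrapolate. By the comparison just made, we may assume that the edge density is exactly $1-\mu w$ near $0$. Keep the law of the loops fixed, and write $F_n(\mu)=\E\tilde L_n$. With respect to the case $\mu=0$, a truncated edge weight has density $1+\mu Y$, where
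\[
Y(w)=-w\quad(w<\delta),\qquad Y(\delta)=\frac{\delta^2}{2(1-\delta)} .
\]
Let $\E_0$ denote the average at $\mu=0$. Then $\E_0Y=0$, and $\E_0Y^2\le\delta^3$ for large $n$. Expanding the product of the densities, we find
\[
F_n(\mu)=\sum_{r\ge0}\mu^r\,\E_0\big[\tilde L_nW_r\big],\qquad W_r=\sum_{|B|=r}\ \prod_{e\in B}Y(w_e\wedge\delta),
\]
where $B$ runs over sets of edges. The terms of $W_r$ are orthogonal, so $\E_0W_r^2\le(n^2\delta^3)^r$. Also $\tilde L_n\le n\delta$. For fixed $\mu$, the Cauchy--Schwarz inequality bounds the terms with $r\ge4$ by
\[
O\big(n\delta\,(n^2\delta^3)^2\big)=O(n^{-2}\ln^{28}n).
\]
Up to this error, the remainder $R_n$ in Eq.~\eqref{pred} is a polynomial in $\mu$ of degree at most three. We have already bounded it at $\mu=1,0,-1,-2$. Lagrange interpolation gives $R_n=O(n^{-2}\ln^{28}n)$ for every fixed $\mu$.

Finally, assume only that $\varrho(w)=1-\mu w+o(w)$, and fix $\tau>0$. For large $n$, the distribution function of the edges on $[0,\delta)$ lies between those with densities $1-(\mu\pm\tau)w$. By monotonicity, $F_n(\mu-\tau)\le\E\tilde L_n\le F_n(\mu+\tau)$. Hence $\limsup_n n|R_n|\le\tau\zeta(3)$, and $\tau$ is arbitrary.
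\end{proof}

For $a=0$ the decomposition \eqref{split} can be expanded to any order. This is done in Appendix~\ref{a:all}, which proves Theorem~\ref{t:exp}.

\section{Numerical results}

Table~\ref{tab} lists the first values produced by the recursion \eqref{rec} for exponential weights without loops. Three of them can be checked directly. For $n=2$ the only configuration is the single edge, and for $n=3$ it is the triangle with occupations $\frac12$. For $n=4$ the extreme points are the three perfect matchings, which have no edge in common. Hence
\[
\E L_4=\int_0^\infty(1+x)^3\e^{-3x}\dd x=\frac{26}{27}.
\]

\begin{table}[ht]\centering
\begin{tabular}{lccccccc}
\toprule
$n$&2&3&4&5&6&7&8\\
\midrule
Eq.~\eqref{rec}&1.0000&1.5000&0.9630&1.1155&0.9295&1.0029&0.9081\\
Eq.~\eqref{second}&0.9446&1.4126&0.9558&1.1007&0.9274&0.9980&0.9072\\
\bottomrule
\end{tabular}
\caption{Average optimal cost for exponential weights without loops, and its expansion through order $n^{-2}$. The exact values for $n=5$ and $n=6$ are $1285/1152$ and $46477/50000$.}\label{tab}
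\end{table}

For this model and even $n$, Eq.~\eqref{second} gives the coefficient of $n^{-2}$ as
\[
\ln2+\frac{\zeta(3)}8-2=-1.15659\ldots
\]
The simulations of Ref.~\cite{LMPS} gave $-1.15(6)$ when all correction terms were fitted, and $-1.19(3)$ when the $1/n$ coefficient was held at its predicted value.

\section{Conclusions}

With exponential weights, the average optimal cost of the RFMP is exactly computable for every size and every loop rate, including the standard relaxation without loops. Its expansion contains no fractional powers of $n$ at any order. The two contributions to the replica prediction \eqref{pred} correspond to the two parameters of a solvable family, and for all the laws in Theorem~\ref{t:gen} with $\varrho(w)=1-\mu w+O(w^2)$ they describe the cost up to $n^{-2+o(1)}$. For these laws, any $n^{-3/2}$ term in the RMP must therefore come entirely from the gap between the integer problem and its relaxation.

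Some questions remain. For general densities we have not identified the coefficient of $n^{-2}$, nor excluded fractional powers beyond that order. Our argument does not use replicas, so it does not supply the direct evaluation of the fluctuation determinant asked for in Ref.~\cite{LMPS}. It would also be interesting to know whether the whole distribution of $L_n$ obeys a recursion, as it does in the bipartite problem \cite{W26}.

\appendix
\section{Truncation of the weights}\label{a:trunc}

We prove Lemma~\ref{l:trunc} by adapting Talagrand's expansion argument for the assignment problem \cite{Tal}. Let $\mathcal G$ be the graph of the edges of weight at most $\delta_0=n^{-1}\ln^2n$. Let $N(S)$ be the set of vertices that have a neighbour in $S$ in this graph. Call $\mathcal G$ \emph{good} if $|N(S)|\ge2|S|$ whenever $|S|\le\lfloor n/4\rfloor+1$. In a good graph, all larger sets have $|N(S)|>n/2$.

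If the condition fails for a set $S$ of size $i$, there is a set $S'$ of size $2i$ such that no edge of $\mathcal G$ joins $S$ to the complement of $S\cup S'$. For large $n$, this complement has at least $n/5$ vertices, and each edge belongs to $\mathcal G$ with probability at least $\delta_0/2$. Hence
\[
\PP(\mathcal G\text{ is not good})\le\sum_{i\ge1}n^{3i}\,\e^{-i(\ln n)^2/10},
\]
which is smaller than every power of $1/n$.

Let $M$ be the symmetric matrix with entries $M_{uv}=w_{uv}\wedge\delta$ and $M_{vv}=2(w_v\wedge\delta)$. Feasible configurations are the symmetric doubly stochastic matrices. Symmetrization and Birkhoff's theorem give
\[
2\tilde L_n=\min_\sigma\sum_vM_{v\sigma(v)},
\]
where $\sigma$ runs over permutations of $\V$. Fix an optimal $\sigma$, and draw an arc $u\to u'$ when $\{u,\sigma(u')\}\in\mathcal G$. The out-neighbourhood of a set $S$ is $\sigma^{-1}(N(S))$, and its in-neighbourhood is $N(\sigma(S))$.

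Suppose that $\mathcal G$ is good, and let $r=\lceil\log_2n\rceil$. More than $n/2$ vertices can be reached from a given $v$ in exactly $r$ steps, and more than $n/2$ can reach $v$ in exactly $r$ steps. Thus $v$ lies on a directed cycle of length at most $2r$. Replace $\sigma(u)$ by $\sigma(u')$ for each arc $u\to u'$ of this cycle. The result is a permutation in which the rows on the cycle cost at most $2r\delta_0$ in total. By optimality, $M_{v\sigma(v)}\le2r\delta_0$, which is less than $\delta$ for large $n$. No entry used by $\sigma$ has been truncated, and so $L_n=\tilde L_n$.

In all cases $0\le L_n-\tilde L_n\le\sum_ew_e$. The conditional mean of this sum given $\mathcal G$ is $O(n^2)$, uniformly in $\mathcal G$. The lemma follows.\qed

\section{Expansion to all orders}\label{a:all}

We prove Theorem~\ref{t:exp}. Here $a=0$ and $\kappa_j=\e^{-st}(st)^j/j!$. Fix the parity $\eta=n-2\beta\in\{0,1\}$, and put $\lambda=s\ln2$. For large $n$, the three terms of Eq.~\eqref{split} give
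\[
\E L_n=A_n+D_n+G_n,
\]
with absolutely convergent sums and integrals. As in Section~\ref{s:fs}, the range $t>2$ is exponentially small. By the Euler--Maclaurin formula, $A_n$ has an expansion in integer powers of $1/n$, which begins
\begin{equation}\label{An}
A_n=\frac{\zeta(2)}2-\frac{(-1)^n}{2n^2}+O(n^{-3}).
\end{equation}

For the other two terms we use the following observation. Let $\Phi$ be smooth on $[0,1)$ and bounded by a power of $1/(1-q)$, up to a constant factor. Let $Q$ have the law $\mathrm{Beta}(n/2+c,n/2+c')$ or $\mathrm{Beta}(c,n+1)$, with $c,c'$ fixed, and put $q_0=\frac12$ or $q_0=0$ respectively. The moments $\E(Q-q_0)^r$ are rational functions of $n$, and $\E(Q-q_0)^{2r}=O(n^{-r})$. The event $|Q-q_0|>\frac14$ contributes an exponentially small amount to $\E\Phi(Q)$. Taylor's formula at $q_0$ then shows that $\E\Phi(Q)$ has an expansion to all orders in integer powers of $1/n$.

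\paragraph{The term $D_n$.}
From $H_{b+j}-H_b=\int_0^1(1-y)^b\,[1-(1-y)^j]\,y^{-1}\dd y$ we get, for any fixed $p\ge1$,
\begin{align*}
-\sum_j\kappa_j\,(H_{b+j}-H_b)&=\int_0^1\frac{\e^{-sty}-1}y\,(1-y)^b\dd y\\
&=\sum_{i=1}^p\frac{(-st)^i}{i\,(b+1)\cdots(b+i)}+O\Big(\frac{t^{p+1}\e^t}{(b+1)\cdots(b+p+1)}\Big).
\end{align*}
Multiply by $P^n_b$, sum over $b\le\beta$, integrate, and use Eq.~\eqref{binom}. The usual relation between binomial and beta laws gives
\[
\sum_{b\le\beta}P^{n+i}_{b+i}=\PP(Q_i'\le q)-\PP(Q_i\le q),
\]
where $Q_i'\sim\mathrm{Beta}(i,n+1)$ and $Q_i\sim\mathrm{Beta}(\beta+i+1,n-\beta)$. Therefore
\[
D_n=\sum_{i=1}^p\frac{(-s)^i\,\big[\E\Phi_i(Q_i)-\E\Phi_i(Q_i')\big]}{i\,(n+1)\cdots(n+i)}+O(n^{-p-1}),\qquad
\Phi_i(x)=\int_0^x\Big(\frac{-\ln(1-q)}q\Big)^i\frac{\mathrm dq}{1-q}.
\]
The observation applies to each term, so $D_n$ has the required expansion.

For the first two orders, we have up to $O(n^{-2})$
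\[
\E Q_1=\frac12+\frac{2-\eta}{2n},\qquad \E\Big(Q_1-\frac12\Big)^2=\frac1{4n},\qquad \E\Phi_1(Q_1')=\frac1n .
\]
Moreover $\Phi_1(\frac12)=\frac12\zeta(2)$, $\Phi_1'(\frac12)=4\ln2$ and $\Phi_1''(\frac12)=8$. Writing $q^{-2}=q^{-1}-\partial_t(q^{-1})$, integrating by parts, and using the classical value $\int_0^{\ln2}t^2q^{-1}\dd t=\frac14\zeta(3)$, we find
\[
\Phi_2(\tfrac12)=\int_0^{\ln2}\frac{t^2}{q^2}\dd t=\zeta(2)+\frac{\zeta(3)}4-2\ln^22 .
\]
It follows that
\begin{equation}\label{Dn}
D_n=-\frac{s\,\zeta(2)}{2n}+\frac1{n^2}\Big[\frac{s(s+1)}2\zeta(2)+\frac{s^2}8\zeta(3)-\lambda^2-2(2-\eta)\lambda\Big]+O(n^{-3}).
\end{equation}

\paragraph{The term $G_n$.}
Put $b=\beta-l$, and regard $\psi_j=\kappa_j/(1-q)$ as a function of $q$. Then
\[
G_n=\frac1{n+1}\sum_{j\ge0}\ \sum_{\substack{0\le l\le\beta\\2l<j-\eta}}\big(H_{\beta-l+j}-H_{\beta+l+\eta}\big)\,\E\psi_j\big(Q^{(l)}\big),
\]
where $Q^{(l)}\sim\mathrm{Beta}(\beta-l+1,\beta+l+\eta+1)$. For $t\le2$, each fixed derivative of $\psi_j$ is $O(C^j/j!)$ for some constant $C$. The terms with $j>\ln n$ are therefore smaller in total than every power of $1/n$.

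For $j\le\ln n$, the difference of harmonic numbers is a sum of $j-\eta-2l$ terms of the form $1/(n/2+c)$ with $|c|\le j+1$. The moments of $Q^{(l)}$ are polynomials in $l$ whose coefficients are rational in $n$. By the observation above, each term of $G_n$ can thus be expanded to any fixed order, and the coefficients and the constant in the remainder are bounded by a polynomial in $j$ times $C^j/j!$. These bounds are summable over $j$ and $l$, so $G_n$ has the required expansion.

To leading order, the difference of harmonic numbers is $2(j-\eta-2l)/n$, and $\psi_j(\frac12)=2\e^{-\lambda}\lambda^j/j!$. Furthermore,
\[
4\sum_{l\ge0}(j-\eta-2l)_+=(j+1-\eta)^2-\frac{1+(-1)^{j+\eta}}2 .
\]
Summing against $\e^{-\lambda}\lambda^j/j!$ and using $\e^{-2\lambda}=4^{-s}$, we obtain
\begin{equation}\label{Gn}
G_n=\frac1{n^2}\Big[\lambda^2+(3-2\eta)\lambda+\frac{(-1)^n}2\big(1-4^{-s}\big)\Big]+O(n^{-3}).
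\end{equation}
The sum of Eqs.~\eqref{An}, \eqref{Dn} and \eqref{Gn} is Eq.~\eqref{second}.\qed

\end{document}
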